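# Bayesian Guarantees for Risk-Limiting Look-Up Tables in Two Candidate Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian polling audit with a risk-maximizing prior can be written as a look-up table, and its risk is at most its threshold on the odds of an upset. We ask for the converse. Given an arbitrary look-up table with risk at most $\alpha$, is there a risk-maximizing prior under which *every* sample the table accepts has small upset odds? For tables with $J$ rounds and $N$ ballots, we show that the best guarantee is, in the worst case, asymptotic to
$$1-\exp\left(-\alpha\sqrt{4\pi\Lambda}\right),\qquad \Lambda=\ln\frac{\min(J,\ln N)}{\alpha}.$$
Thus every risk-limiting table is matched, on every ordering of the ballots, by a Bayesian risk-limiting audit whose nominal limit is larger by a factor of about $\sqrt{4\pi\Lambda}$. Neither the constant nor the dependence on $N$ can be improved.

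## 1 Introduction

An election audit can make two kinds of promise.

- A *risk-limiting audit (RLA)* [1] bounds the probability of certifying a wrong outcome. This is a promise about the procedure.
- A *Bayesian audit* [2] bounds the posterior probability of an upset whenever it certifies. This is a promise about each sample, and it depends on a prior.

Vora [3] connected the two for two-candidate polling audits. If half of the prior is placed on the closest wrong tally, the second promise implies the first. She also showed that the resulting *Bayesian RLA* is a look-up table: it certifies when the winner's votes among $n$ sampled ballots reach a number $k^+(n)$.

Many risk-limiting tables are designed without a prior. Examples are ClipAudit [4], Minerva with a fixed round schedule [5], and tables found by numerical calibration. Does such a table also keep a Bayesian promise, for some prior of Vora's form? Equivalently, is there a Bayesian RLA that never examines more ballots than the table does, and what nominal limit does it need?

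For a single round this is the classical comparison between a $p$-value and the smallest Bayes factor [6]. With many rounds, one prior must serve all entries of the table at once. Treating the entries separately loses a factor equal to the number of rounds, which may be close to $N$. We show that the true loss is much smaller, and determine it asymptotically.

### 1.1 Our contributions

1. We define the *upset level* of a table as the best bound on the upset odds that one risk-maximizing prior gives for all accepted samples. It is the value of a linear program (Theorem 1).
2. We bound the upset level of every table in terms of its risk (Theorem 2). The thresholds need not be smooth, concave or monotone in $n$.
3. We construct tables that attain the bound asymptotically (Theorem 3). In particular, no bound that tends to zero with the risk holds for all election sizes.
4. We show that a Bayesian RLA can keep the *same* risk limit as the table if each required lead is multiplied by a factor close to one (Corollary 2).

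### 1.2 Organization

Section 2 sets up the model. Section 3 defines the audits and reviews earlier comparisons. Section 4 states our results, Section 5 gives two computed examples, and Section 6 concludes. The main proofs are in the Appendix.

## 2 The Model

There are two candidates and an odd number $N\ge3$ of ballots, all valid. The announced winner has $x$ votes. Put $M=(N+1)/2$. The announced outcome is correct when $x\ge M$, and the closest wrong tally is $x_0=M-1$.

Ballots are drawn uniformly without replacement. Let $K_n$ count the votes for the announced winner among the first $n$. Then
$$P_x(K_n=k)=hg(k,N,x,n)=\binom nk\binom{N-n}{x-k}\Big/\binom Nx .$$
When $n$ is clear we write this as $h_x(k)$. The subscript $0$ stands for $x_0$.

A sample containing $M$ votes for either candidate settles the election. For every other sample we define the likelihood ratio
$$L_x(n,k)=h_x(k)/h_0(k).$$
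For $x\ge M$ it is nondecreasing in $k$.

## 3 Defining the audits

**1. Look-up tables.** A table $T$ lists some sample sizes $n<N$, its *rounds*, and an integer $k_n=k^+(n)$ for each. It certifies at the first round with $K_n\ge k_n$. If there is none, all ballots are counted.

Changing a loser vote to a winner vote cannot prevent certification. The largest risk over wrong tallies is therefore
$$\operatorname{risk}(T)=P_0(K_n\ge k_n\text{ for some round }n).$$
We assume throughout that $\operatorname{risk}(T)\le\alpha<\frac12$. We may also assume that every entry satisfies
$$n/2<k_n\le\min(n,x_0).\tag{1}$$
Larger thresholds accept only samples that prove the outcome, and can be ignored.

Smaller thresholds have risk at least $\frac12$. To see this, let $K'$ be the count under tally $M$. It has the $P_0$-law of $n-K_n$, and it can be coupled so that $K'\le K_n+1$. For $k\le n/2$,
$$P_0(K_n<k)=P(K'>n-k)\le P_0(K_n\ge n-k)\le P_0(K_n\ge k).$$

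**2. Bayesian RLAs [3].** Let $f$ be a probability distribution on $\{M,\dots,N\}$. The *risk-maximizing prior* gives mass $\frac12$ to $x_0$ and $\frac12f(x)$ to each $x\ge M$. The posterior odds of an upset are $1/B_f$, where
$$B_f(n,k)=\sum_{x\ge M}f(x)L_x(n,k).$$
We take the odds to be zero when $k\ge M$.

The *$(\gamma,f)$-Bayesian RLA* certifies as soon as these odds fall below $\gamma$. Its risk is at most $\gamma$, which we call its *nominal limit*. We follow Huang et al. [7] in using odds and in omitting the lower threshold that triggers an early hand count.

**3. Earlier comparisons.** Vora [3] and Huang et al. [7] identify priors for particular RLAs. Glazer, Spertus and Stark [8] explain why a small upset probability under a general prior does not imply a small risk.

For one normal observation at $z$ standard deviations, the smallest Bayes factor for the null is $e^{-z^2/2}$ [6]. This exceeds the one-sided tail probability by a factor of about $z\sqrt{2\pi}$. It is the Gaussian, one-round case of our result.

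In sequential analysis, Bayesian RLAs are the mixture tests of Robbins [9]. Pollak [10] and Fellouris and Tartakovsky [11] prove that such tests are nearly minimax for an expected-sample-size criterion. Sasai, Miyabe and Takemura [12] construct mixtures from upper-class boundaries in the law of the iterated logarithm.

Every sequential test of a simple null can also be obtained, without loss, by thresholding *some* nonnegative martingale [13]. That martingale need not come from a prior on tallies. We know of no earlier sharp comparison between mixtures and arbitrary boundaries on all sample paths.

## 4 Relationships Between Risk and Upset Odds

### 4.1 The upset level of a table

*Definition 1:* The *upset level* of $T$ is
$$U(T)=\min_f\ \max_{n}\ \frac1{B_f(n,k_n)},$$
where $n$ ranges over the rounds. The empty table has level zero. Since $B_f$ is nondecreasing in $k$, the minimizing prior gives upset odds at most $U(T)$ to every sample that $T$ accepts.

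**Theorem 1:** For every table $T$:

(a) $U(T)$ is the value of each of the following linear programs in nonnegative variables:
$$\min\sum_{x\ge M}\lambda_x\quad\text{subject to}\quad\sum_x\lambda_xL_x(n,k_n)\ge1\ \text{ for all rounds }n,\tag{2}$$
$$\max\sum_n\nu_n\quad\text{subject to}\quad\sum_n\nu_nL_x(n,k_n)\le1\ \text{ for all }x\ge M.\tag{3}$$

(b) $\operatorname{risk}(T)\le U(T)<1$.

(c) Let $0<\gamma\le1$. Some $(\gamma,f)$-Bayesian RLA certifies no later than $T$ on every sequence of ballots if and only if $\gamma>U(T)$.

*Proof:* See the Appendix.

The first inequality in (b) is Vora's theorem. Our subject is the reverse inequality.

### 4.2 A converse for all tables

For a bound $J\ge1$ on the number of rounds, put
$$\Lambda=\ln\frac{\min(J,\ln N)}{\alpha},\qquad y=\alpha\sqrt{4\pi\Lambda}.$$
Taking $J=N$ allows every table, including ballot-by-ballot ones.

**Theorem 2:** Every table with at most $J$ rounds and risk at most $\alpha$ satisfies
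$$U(T)\le(1+o(1))(1-e^{-y}).$$
The term $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in $\alpha$, $J$, $N$ and $T$.

*Proof:* See the Appendix.

The proof conditions on the last round at which the sample is at or just above the threshold. Seen from that round, the earlier ballots are a sample from a smaller election that the announced winner has won. We compare this election with a full-size one having the same vote share, to which the constraints in (3) apply.

**Corollary 1:** There is an absolute constant $C$ such that $U(T)\le C\alpha\sqrt\Lambda$ for all $\alpha$, $J$, $N$ and $T$ as above.

*Proof:* Theorem 2 gives this when $\Lambda$ exceeds some $\Lambda_0$. Otherwise $\alpha\ge e^{-\Lambda_0}$, $\Lambda\ge\ln2$ and $U(T)<1$. ∎

The loss can be moved from the nominal limit to the thresholds.

**Corollary 2:** Suppose $\max(\alpha,U(T))\le\gamma<1$, and put $\rho=\ln\alpha/\ln\gamma$. Some $(\alpha,f)$-Bayesian RLA has certified by round $n$ whenever
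$$2K_n-n>\rho\,(2k_n-n).$$
If $\alpha\to0$ and $\ln\Lambda=o(\ln(1/\alpha))$, one can take
$$\rho=1+(1+o(1))\frac{\ln\Lambda}{2\ln(1/\alpha)}.$$

*Proof:* See the Appendix.

### 4.3 The converse is sharp

**Theorem 3:** Suppose $\Lambda\to\infty$ and $N/\Lambda\to\infty$. There are tables with at most $J$ rounds and risk at most $\alpha$ for which
$$U(T)\ge(1-o(1))(1-e^{-y}).$$

*Proof:* See the Appendix.

These tables are ordinary escalating audits. The sample size is multiplied by four in each round, and the risk is divided equally among the rounds.

When $y\to0$, the two theorems show that the worst value of $U(T)/\alpha$ is asymptotic to $\sqrt{4\pi\Lambda}$. At the other extreme, the Bayesian guarantee disappears.

**Corollary 3:** Fix $\alpha$ and let $N\to\infty$. There are tables of risk at most $\alpha$ such that every risk-maximizing prior gives some accepted sample an upset probability of at least $\frac12-o(1)$.

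*Proof:* Take $J=N$ in Theorem 3. Then $y\to\infty$, so $U(T)\to1$. ∎

This effect needs very large elections, since $N$ enters only through $\sqrt{\ln\ln N}$.

## 5 Computing the Upset Level

For a given table, program (2) has $M$ variables and one constraint per round. It has an optimal solution with at most $J$ nonzero variables. Normalizing this solution gives the prior, and a solution of (3) certifies that no prior does better. Two examples with $N=9$ can be checked by hand.

1. Certify if at least three of the first four ballots are for the winner. The risk is $1/6$. The ratio $L_x(4,3)$ is largest at $x=7$, where it equals $7/2$. Hence $U(T)=2/7$.
2. Certify if $K_2=2$ or $K_5\ge4$. The risk is $23/126$. The weights $\lambda_8=1/14$ and $\lambda_9=1/9$ satisfy (2) and sum to $23/126$. By Theorem 1(b), the upset level of this table equals its risk.

## 6 Conclusions and Future Work

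Every risk-limiting look-up table has a risk-maximizing prior under which all of its certifications have upset odds at most $(1+o(1))\alpha\sqrt{4\pi\Lambda}$. Escalating audits are asymptotically the worst case.

Our error terms are not explicit, so for a particular election one should solve (2). We leave open which tables have upset level within a constant factor of their risk. We also leave open the corresponding question for elections with invalid votes or more candidates.

## Appendix

The proofs adapt several known techniques: bounding a hitting probability by a capacity [14], comparing sampling schemes through convex functions [15], using piecewise linear functions in tail bounds [16], and mixing over a geometric grid [17]. We prove the versions needed here.

### A.1 Notation and two lemmas

For a pair $(n,k)$ satisfying (1), put
$$m=N-n,\quad u=k-\frac n2,\quad\mu=\frac{m+1}2,\quad D=\frac{2Mu}{n},\quad\frac1{\sigma_n^2}=\frac4{n+1}+\frac4{m+2}.$$
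Here $u$ is half the sample lead, and $D$ is essentially its extrapolation to the whole election. We often write $\sigma$ for $\sigma_n$. When $\sigma\to\infty$, it is asymptotic to the standard deviation of $K_n$ under $P_0$.

The definitions give
$$\tfrac12\le u<\mu,\qquad u<D\le M,\qquad\sigma>\tfrac12,\qquad\min(n+1,m+2)\ge4\sigma^2 .$$
Also, $\sigma_n/n$ decreases with $n$. Dividing consecutive hypergeometric probabilities gives
$$\frac{h_x(k)}{h_x(k-1)}=\frac{(n-k+1)(x-k+1)}{k\,(N-x-n+k)},\tag{4}$$
$$\frac{h_0(k+1)}{h_0(k)}=\left(1-\frac{2u+1}{n/2+u+1}\right)\left(1-\frac{2u+2}{m/2+u+3/2}\right)\ge1-\frac{u+1}{\sigma^2}.\tag{5}$$

**Lemma 1:** For $1\le d\le M$,
$$L_{x_0+d}(n,k)=\prod_{i=0}^{d-1}r_i,\qquad r_i=\frac{(M+i)(\mu+u-i)_+}{(M-i)(\mu-u+i)}.$$
The factors are nonincreasing in $i$ and nondecreasing in $u$. They satisfy
$$\ln r_i\ge\frac{2u}\mu\Big(1-\frac iD\Big)\ \text{ for }i\le D,\qquad\ln r_i\le\frac{2u}\mu\Big(1-\frac iD\Big)\ \text{ for }i\ge D.\tag{6}$$
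In particular, $L_{x_0+d}$ is largest at $d=\lceil D\rceil$, and is at least one when $d-1\le D$. For real $0<a\le D$,
$$\ln L_{x_0+\lceil a\rceil}(n,k)\ge\frac{u^2}{2\sigma^2}\left(1-\Big(1-\frac aD\Big)^2\right).\tag{7}$$

*Proof:* Raising the tally from $x_0+i$ to $x_0+i+1$ multiplies $h_x(k)$ by
$$\Big(1-\frac{n-k}{M-i}\Big)_+\Big/\Big(1-\frac k{M+i}\Big)=r_i.$$
This gives the product formula and both monotonicity claims. When $r_i>0$,
$$\ln r_i=2\operatorname{artanh}\frac iM-2\operatorname{artanh}\frac{i-u}\mu .$$
The two arguments differ by $(u/\mu)(1-i/D)$, and artanh has derivative at least one. This proves (6). The case $r_i=0$ occurs only for $i>D$ and is immediate.

For (7), bound $\sum_{i<a}\ln r_i$ below by
$$\int_0^a\frac{2u}\mu\Big(1-\frac sD\Big)ds=\frac{uD}\mu\left(1-\Big(1-\frac aD\Big)^2\right),$$
and use $uD/\mu=u^2\big(2/n+2/(m+1)\big)\ge u^2/(2\sigma^2)$. ∎

Now let $(n',k')$ satisfy (1), and let $n\le n'$. Given $K_{n'}=k'$, the law of $K_n$ is
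$$b(j)=hg(j,n',k',n).$$
Let $X$ be $Nk'/n'$ rounded at random to an adjacent integer, so that $EX=Nk'/n'$. Since $Nk'/n'>M$, the tally $X$ is always correct. Its distribution does not depend on $n$. Put
$$\bar h(j)=E\,hg(j,N,X,n).$$
Each value of $X$ is compatible with the sample $(n',k')$, so $b(j)>0$ implies $\bar h(j)>0$.

**Lemma 2:** If $\bar h(k)>0$, there is a real $t$ such that
$$\bar h(j)\le\bar h(k)\exp\left(t(j-k)-\frac{(j-k)^2}{2\sigma^2}\right)\quad\text{for all }j.\tag{8}$$
For this $t$ and every integer $w\ge0$,
$$\sum_{j=k}^{k+w}b(j)\le e^{t_+w}\left(1+\min\Big(\sigma\sqrt{2\pi},\frac e{|t|}\Big)\right)\bar h(k).\tag{9}$$

*Proof:* With $x=\lfloor Nk'/n'\rfloor$, the function $\bar h(j)$ equals $\binom nj\binom{m+1}{x+1-j}$ times an affine function of $j$. The second difference of $\ln\binom nj$ is
$$-\ln\Big(1+\frac1j\Big)-\ln\Big(1+\frac1{n-j}\Big)\le-\frac2{2j+1}-\frac2{2(n-j)+1}\le-\frac4{n+1}.$$
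The other binomial coefficient contributes at most $-4/(m+2)$, and the affine factor is log-concave. Hence $\ln\bar h(j)+(j-k)^2/(2\sigma^2)$ is concave on the support of $\bar h$. A supporting line at $k$ gives (8).

Next we show that, for every convex $\varphi$,
$$\sum_jb(j)\varphi(j)\le\sum_j\bar h(j)\varphi(j).\tag{10}$$
Put $\psi(a)=\sum_jhg(j,n',a,n)\varphi(j)$. Sample $n$ of $n'$ numbered items. Let $Y$ count the sampled items among the first $a$, and let $I,I'$ indicate whether items $a+1,a+2$ are sampled. Then
$$\psi(a+2)-2\psi(a+1)+\psi(a)=E\big[\varphi(Y+I+I')-\varphi(Y+I)-\varphi(Y+I')+\varphi(Y)\big]\ge0.$$
Under the random tally $X$ we have $EK_{n'}=k'$. Jensen's inequality gives $\psi(k')\le E\psi(K_{n'})$, which is (10).

We apply (10) to two nonnegative functions that are at least one on $[k,k+w]$. The first is $\varphi(j)=e^{t_+w-t(j-k)}$. By (8), the right side of (10) is at most
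$$e^{t_+w}\,\bar h(k)\sum_{i\in\mathbb Z}e^{-i^2/(2\sigma^2)}\le e^{t_+w}\,\bar h(k)\,(1+\sigma\sqrt{2\pi}).$$
The second is $\varphi(j)=(1+t(k^*-j))_+$, where $k^*=k+w$ if $t>0$ and $k^*=k$ if $t<0$. With $G(s)=s_+e^{-s}$, the right side of (10) is at most
$$e^{t_+w+1}\,\bar h(k)\sum_{j\in\mathbb Z}G\big(1+t(k^*-j)\big).$$
The function $G$ is unimodal, with integral $1$ and maximum $1/e$. The sum is therefore at most $1/|t|+1/e$. This proves (9). ∎

### A.2 Proof of Theorem 1

(a) A prior $f$ has upset odds at most $\gamma$ at every entry exactly when $\lambda=\gamma f$ is feasible in (2). Program (3) is the dual of (2).

(b) Let $\lambda$ solve (2). Each ballot sequence $s$ at which $T$ first certifies has $P_0(s)\le\sum_x\lambda_xP_x(s)$. These sequences are disjoint events, and summing gives $\operatorname{risk}(T)\le U(T)$. The prior concentrated at $M$ has $B_f=(\mu+u)/(\mu-u)>1$ at every entry, so $U(T)<1$.

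(c) If $\gamma>U(T)$, the minimizing prior works. Conversely, consider $n-k_n$ loser votes followed by $k_n$ winner votes. The table certifies by draw $n$. Along this sequence $B_f$ is at most one during the loser votes and is nondecreasing afterwards. So the Bayesian audit certifies by draw $n$ only if $B_f(n,k_n)>1/\gamma$. This holds for every round only if $\gamma>U(T)$. ∎

### A.3 Proof of Theorem 2

It suffices to treat an arbitrary sequence of tables with $\Lambda\to\infty$. Along a subsequence on which $\alpha$ stays away from zero, $y\to\infty$ and Theorem 1(b) suffices. So assume $\alpha\to0$.

Write $u_n,D_n$ for the quantities attached to the entry $(n,k_n)$. Put $z=\sqrt{2\Lambda}+1$. Call an entry *high* if $u_n>z\sigma_n$, and *low* otherwise. Adding solutions of (2) shows that
$$U(T)\le U(T_{\rm high})+U(T_{\rm low}).$$

**Step 1: high entries.** There are at most $(z+2)\ln N$ numbers of the form $a=(1+1/z)^j$, with $j$ an integer, in $[1,M]$. A high entry has $D_n>1$, so one of these numbers satisfies $1-1/z\le a/D_n\le1$. By (7),
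$$\ln L_{x_0+\lceil a\rceil}(n,k_n)\ge\frac{z^2-1}2=\Lambda+\sqrt{2\Lambda}.$$
Select one such tally for each high entry. At most $(z+2)\min(J,\ln N)$ distinct tallies are selected. Giving each the weight $e^{-\Lambda-\sqrt{2\Lambda}}$ yields
$$U(T_{\rm high})\le(z+2)e^{-\sqrt{2\Lambda}}\alpha=o(\alpha)=o(1-e^{-y}).$$
From now on only low entries are considered, and we may assume there is at least one.

**Step 2: $\zeta:=\min_n u_n/\sigma_n$ tends to infinity.** Suppose that $u_n/\sigma_n$ stays bounded along a sequence of entries. If $\sigma_n\to\infty$, the hypergeometric central limit theorem keeps $P_0(K_n\ge k_n)$ away from zero.

If $\sigma_n$ stays bounded, so does $\min(n,m)$. The count $K_n$ is determined by the first $n$ ballots, and also by the last $m$. Every possible pattern of boundedly many ballots has $P_0$-probability bounded below uniformly in $N$. So $h_0(k_n)$ stays away from zero. Both cases contradict $\alpha\to0$.

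**Step 3: windows.** Put $A=\frac1{10}\ln z$. Define $W_n=\{k_n,\dots,k_n+w_n\}$, where
$$w_n=0\ \text{ if }\sigma_n\le z,\qquad w_n=\lfloor A\sigma_n/z\rfloor\ \text{ if }\sigma_n>z.$$
We claim that
$$P_0(K_n\in W_n)\ge(1-o(1))\,\frac{\max(\sigma_n,z)}z\,h_0(k_n).\tag{11}$$
This is clear if $\sigma\le z$. Otherwise put $\beta=\min\big(1,(z+A/z)/\sigma\big)$. By (5), consecutive probabilities in the window have ratio at least $1-\beta$. Since $\beta(w_n+1)\ge A$,
$$\sum_{i=0}^{w_n}(1-\beta)^i\ge\frac{1-e^{-A}}\beta\ge\frac{(1-e^{-A})\,\sigma}{z+A/z},$$
which proves (11).

**Step 4: an earlier window seen from a later one.** Let $n\le n'$ be rounds, and let $k'\in W_{n'}$ be possible under $P_0$. Let $u',D'$ belong to $(n',k')$, and take $X,b,\bar h$ as in Lemma 2. Call round $n$ *near* if $D'/2\le D_n\le2D'$, and *far* otherwise.

We claim that there are $\kappa=(1+o(1))z\sqrt{2\pi}$ and $\delta=o(1)$, independent of $n,n',k'$, such that
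$$\frac{P_0(K_n\in W_n\mid K_{n'}=k')}{P_0(K_n\in W_n)}\le\begin{cases}\kappa\,E L_X(n,k_n)&\text{if $n$ is near},\\ \delta\kappa\,E L_X(n,k_n)&\text{if $n$ is far}.\end{cases}\tag{12}$$
Write $k=k_n$. Since $EL_X(n,k)=\bar h(k)/h_0(k)$, it is enough by (11) to prove
$$b(W_n)\le\max(\sigma,z)\,\bar h(k)\cdot\begin{cases}\sqrt{2\pi}+o(1)&\text{if $n$ is near},\\ o(1)&\text{if $n$ is far}.\end{cases}\tag{13}$$

*An upper bound on $t$.* Suppose $\sigma>z$, so that $n$ and $m$ tend to infinity. Eventually $u'\le1.1z\sigma_{n'}$. Recall that $\sigma_{n'}/n'\le\sigma/n$ and $\sigma^2=(n+1)(m+2)/(4(N+3))$. Each value $x$ of $X$ therefore eventually satisfies
$$\Delta:=x-\frac N2\le\frac{1.1zN\sigma}n+1\le0.3\,\frac{zm}\sigma .$$
In particular $N-x-n+k=m/2-\Delta+u\ge0.2m$, so $h_x(k)$ and $h_x(k-1)$ are positive. By (4) and $u\ge\frac12$,
$$\frac{h_x(k)}{h_x(k-1)}\le\frac{1+2\Delta/m}{1-2\Delta/m}\le e^{2z/\sigma}.$$
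The same bound holds for $\bar h$. Taking $j=k-1$ in (8) gives $t\le2z/\sigma$. Hence $e^{t_+w_n}\le e^{2A}=z^{1/5}$.

*Removing the factor $e^{t_+w_n}$.* If $\sigma>z$ and $t>\sqrt z/\sigma$, then (9) gives
$$b(W_n)\le z^{1/5}\big(1+e\sigma/\sqrt z\big)\bar h(k)=o(\sigma)\,\bar h(k),$$
which proves both cases of (13). If $\bar h(k)=0$, then $\sigma\le z$ and $b(W_n)=b(k)=0$.

In every remaining case $t_+w_n\le A/\sqrt z=o(1)$, and (9) becomes
$$b(W_n)\le(1+o(1))\left(1+\min\Big(\sigma\sqrt{2\pi},\frac e{|t|}\Big)\right)\bar h(k).\tag{14}$$
This proves the near case of (13).

*The far case.* The mean of $\bar h$ is $nk'/n'=n/2+u_nD'/D_n$, which differs from $k$ by at least $u_n/2$. A hypergeometric distribution is unimodal, with a mode within one of its mean. So $\bar h$ has a mode $j^*$ within two of its mean. Taking $j=j^*$ in (8) gives
$$|t|\ge\frac{|j^*-k|}{2\sigma^2}\ge\frac{u_n/2-2}{2\sigma^2}\ge\frac\zeta{8\sigma},$$
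because eventually $u_n\ge\zeta/2\ge8$. Thus $e/|t|=o(\sigma)$, and (14) proves the far case. This establishes (12).

**Step 5: weights.** Let $\nu$ solve (3) for $T_{\rm low}$, and put $U=\sum_n\nu_n<1$. Fix $s>0$ and consider the entries with $s/2\le D_n\le2s$. By (7) with $a=s/2$, one tally has likelihood ratio at least $e^{\zeta^2/5}$ at all of them. Their total $\nu$-weight is therefore at most $e^{-\zeta^2/5}$.

Define
$$\eta=\max\big(e^{-\zeta^2/5},\sqrt\delta\big),\qquad V(s)=\sum_{n:\,D_n\ge s}\nu_n,\qquad\omega_n=\frac1{1+\eta-V(D_n)}\le\frac1\eta,$$
$$Z=\sum_n\nu_n\omega_n\,\frac{\mathbf 1\{K_n\in W_n\}}{P_0(K_n\in W_n)}.$$
Summing in decreasing order of $D_n$ gives
$$E_0Z=\sum_n\nu_n\omega_n\ge\int_0^U\frac{dv}{1+\eta-v}=-\ln\Big(1-\frac U{1+\eta}\Big).\tag{15}$$

**Step 6: the last visit.** Draw all $N$ ballots under $P_0$. If no window is visited, then $Z=0$. Otherwise, condition on the last visit being at round $n'$ with $K_{n'}=k'$. This event depends only on $K_{n'},\dots,K_N$. The first $n'$ ballots are thus still in uniformly random order, and (12) applies to each round $n\le n'$. Later rounds contribute nothing.

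By (3) and (12), far rounds contribute at most $\delta\kappa/\eta$ to the conditional mean of $Z$.

For near rounds, put $V'=\sum_{n:\,D_n>2D'}\nu_n$. Each value $x_0+d$ of $X$ has $d-1<D'+\frac12\le2D'$. By Lemma 1, $L_X(n,k_n)\ge1$ whenever $D_n>2D'$. The constraints in (3) then give
$$\sum_{n\text{ near}}\nu_n\,EL_X(n,k_n)\le1-V'.$$
By Step 5, a near round has $V(D_n)\le V'+\eta$, so $\omega_n\le1/(1-V')$. Near rounds therefore contribute at most $\kappa$.

A visit to any window implies certification, so visits occur with probability at most $\alpha$. Hence
$$E_0Z\le(1+\delta/\eta)\kappa\alpha=(1+o(1))y.$$
Together with (15), this gives
$$U\le(1+\eta)\big(1-e^{-(1+o(1))y}\big)\le(1+o(1))(1-e^{-y}).$$
Adding the bound from Step 1 completes the proof. ∎

### A.4 Proof of Corollary 2

Fix $n$. Let $k<k'$ satisfy (1), with half-leads $u<u'$. We show that $r_i(u')\ge r_i(u)^{u'/u}$ for every $i$. If $r_i(u)\le1$, this follows from monotonicity.

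Otherwise write $\ln r_i(s)=2\operatorname{artanh}\xi(s)$ for $u\le s\le u'$, where
$$\xi(s)=\frac{Ms-in/2}{M\mu+i(s-i)}\in(0,1).$$
Since $s\le n/2$,
$$\frac d{ds}\ln\frac{\xi(s)}s=\frac{i\,\big(n/(2s)-\xi(s)\big)}{Ms-in/2}\ge0.$$
Both $\xi(s)/s$ and $\operatorname{artanh}(\xi(s))/\xi(s)$ are thus nondecreasing. So is $(\ln r_i(s))/s$, as required.

Multiplying over $i$ and applying Jensen's inequality gives
$$B_f(n,k')\ge B_f(n,k)^{u'/u}.$$
Take $k=k_n$ and the minimizing prior. If $u'>\rho u$, then $B_f(n,k')>\gamma^{-\rho}=1/\alpha$, and the audit certifies. Samples with $k'\ge M$ are certified by definition. For the last assertion, take $\gamma=(1+o(1))y$ from Theorem 2. ∎

### A.5 Proof of Theorem 3

**Step 1: the table.** Put $n_i=4^{i-1}\lceil\sqrt{N\Lambda}\rceil$. Let $I$ be the largest integer with $I\le J$ and $n_I\le N/2$. For $i\le I$, let $k_i$ be the least $k$ with $P_0(K_{n_i}\ge k)\le\alpha/I$. By the union bound, this table has risk at most $\alpha$.

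We have $\ln(I/\alpha)\sim\Lambda$. Indeed, if $\Lambda\le\sqrt N$, then $I$ is of order $\min(J,\ln N)$. Otherwise $\ln I$ and $\ln\ln N$ are both $o(\Lambda)$.

**Step 2: a single entry.** All estimates below are uniform in $i$. At these sample sizes $\sigma^2$ is of order $n_i$, so $\sigma^2/\Lambda\to\infty$.

For $0<u\le3\sigma\sqrt\Lambda$, the logarithm of the ratio in (5) is $-(1+o(1))(u+O(1))/\sigma^2$. This ratio decreases in $k$ over the whole support. By Stirling's formula, the central probability is asymptotic to $1/(\sigma\sqrt{2\pi})$. Hence, for $\sigma\sqrt\Lambda\le u\le2\sigma\sqrt\Lambda$,
$$h_0(k)=\frac1\sigma\exp\Big(-(1+o(1))\frac{u^2}{2\sigma^2}\Big),\qquad P_0(K_n\ge k)\sim\frac{\sigma^2}u\,h_0(k).$$
For the second relation, bound the tail above by a geometric series and below by its first $\lfloor\sigma\rfloor$ terms.

Consecutive tails therefore have ratio tending to one. The definition of $k_i$ now gives
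$$u_i\sim\sigma\sqrt{2\Lambda},\qquad h_0(k_i)\sim\frac\alpha I\,\frac{\sqrt{2\Lambda}}\sigma .$$
By Lemma 1, $h_x(k_i)$ is largest at $x=x_0+\lceil D_i\rceil$. There $x/N\to\frac12$ and $n_ix/N=k_i+O(1)$, so Stirling's formula gives $h_x(k_i)\sim1/(\sigma\sqrt{2\pi})$. Thus
$$\varepsilon_i:=\frac1{\max_xL_x(n_i,k_i)}\sim\frac yI,\qquad\varepsilon_i<1.\tag{16}$$
We also have $D_i\to\infty$ and $u_iD_i/\mu_i\sim\Lambda$. Since $\sigma_n^2/n^2\sim(N-n)/(4Nn)$, eventually $D_i\ge1.9D_{i+1}$.

**Step 3: a dual solution.** Put
$$p_0=1,\qquad p_i=\prod_{j\le i}(1-\varepsilon_j),\qquad\nu_i=\varepsilon_ip_{i-1}=p_{i-1}-p_i.$$
Fix $x=x_0+d$. We bound $\sum_i\nu_iL_x(n_i,k_i)$ in three parts.

1. *Rounds with $d/D_i\le\Lambda^{-2}$.* These form an initial segment $i\le i_1$, possibly empty. By Lemma 1,
$$\ln L_x\le d\ln r_0=O(du_i/\mu_i)=O(1/\Lambda).$$
They contribute at most $(1+o(1))(1-p_{i_1})$.

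2. *Rounds with $|d/D_i-1|<\frac14$.* There is at most one, because $D_i\ge1.9D_{i+1}$. It has $i>i_1$ and contributes at most $p_{i-1}\le p_{i_1}$.

3. *All other rounds.* Summing (6) over the factors between $d$ and $\lceil D_i\rceil$ gives
$$\varepsilon_iL_x\le\exp\left(-\frac{u_iD_i}{\mu_i}\Big(\Big|\frac d{D_i}-1\Big|-\frac1{D_i}\Big)^2\right)\le\exp\left(-\frac\Lambda2\Big(\frac d{D_i}-1\Big)^2\right).$$
The ratios $d/D_i$ exceed $\Lambda^{-2}$, grow geometrically, and avoid $(\frac34,\frac54)$. These rounds contribute $O(e^{-\Lambda/32}\ln\Lambda)=o(1)$.

The total is at most $1+o(1)$, uniformly in $x$. So $\nu/(1+o(1))$ is feasible in (3). By (16),
$$U(T)\ge(1-o(1))(1-p_I)\ge(1-o(1))\Big(1-e^{-\sum_i\varepsilon_i}\Big)\ge(1-o(1))(1-e^{-y}).\qquad∎$$
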